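# Estimation of all non-minimum phase zeros at a minimax cost independent of the system order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive estimators of non-minimum phase zeros usually treat one real zero and need prior knowledge of its location. This paper determines the cost of estimating all such zeros, whether real, complex or repeated. The plant is stable, scalar and of arbitrary order, its gain lies in $[\gamma,1]$, and its output noise is white Gaussian with variance $\sigma^2$. Its all-pass factor has degree at most $m$ and group delay at most $\tau$, where $2\le m\le\tau$ and $\tau\ge24$. For small $\varepsilon$ and $\alpha\le1/8$, the least input energy that recovers this factor to within $\varepsilon$ in the gap metric, with probability $1-\alpha$, is
$$\sigma^2\gamma^{-2}\,(\tau+m\varepsilon^{-2})\log(m/\alpha)$$
up to absolute constants. For non-adaptive inputs it is $\sigma^2\gamma^{-2}\tau(\log\tau+\varepsilon^{-2}\log(m/\alpha))$. For inputs bounded by one, $\sigma\ge1$ and fixed $\alpha$, the first expression also gives the required number of samples, up to logarithmic factors.

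*Keywords:* Adaptive estimation; Non-minimum phase zeros; Input design; Minimax bounds; Blaschke products

## 1. Introduction

NMP (non-minimum phase) zeros restrict the performance of every feedback controller, and their identification has become a test case for a general question: can a property of a complex system be learned without paying for a model of the whole system [5]? The asymptotic variance of an estimated NMP zero is known to stay bounded as the model order grows, and a first-order input filter is optimal for a real zero in standard model structures (see [3,4]). Rojas et al. [2] tuned this filter on line and obtained a consistent estimator of one simple real zero, given prior knowledge of its location and of the sign of the first impulse response coefficient. Huang and Hjalmarsson [1] removed the sign conditions by letting the recursion jump among finitely many known sets. These results are asymptotic. They do not say what it costs to find the zeros in the first place, or to estimate several zeros that may be complex or clustered.

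Finite-sample theory has mainly addressed other targets. Bounds for approximating a whole plant of unknown order depend on the decay of its impulse response or of its Hankel singular values (see [7,8]). Active learning of a fully observed state equation is treated in [10]. The cost of estimating the $H^\infty$ norm grows with the order even for adaptive inputs [9], and that of estimating poles can grow exponentially [11]. A numerical study of NMP zero estimators is given in [6]. To our knowledge, matching finite-sample bounds for NMP zeros have not been obtained.

This paper gives such bounds for stable scalar plants with white Gaussian output noise and gain bounded away from zero (Theorems 3.1 and 4.1). The cost is the sum of a search term, which does not depend on the accuracy, and a refinement term, which does not depend on the locations of the zeros. The lower bounds use only scaled all-pass plants of order at most $m$. Hence an unknown minimum phase factor, even of infinite order and with no prescribed decay, raises the minimax cost by at most an absolute constant factor. At high accuracy, adaptation saves a factor of order $\tau/m$. The input that achieves this has a spectrum proportional to the estimated group delay of the all-pass factor. Theorem 5.1 treats inputs of bounded amplitude.

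Several ingredients are borrowed. We use Sarason's interpolation theorem [12], matrix concentration [14] and the Maurey–Pisier inequality [17]. The role of sums of Poisson kernels in variance expressions is known from [13]. The search adapts median elimination [15], and a related logarithmic saving occurs in sparse recovery [16].

## 2. Zero estimators with adaptive inputs

Let $\mathbb D$ and $\mathbb T$ be the unit disc and circle. Integrals and $L^p$ norms refer to normalized measure on $\mathbb T$. A function is called *real* if its Fourier coefficients are real, and $\Pi_L$ retains the coefficients of index $0,\dots,L-1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Consider a plant that is initially at rest,
$$y_t=\sum_{k=0}^t g_ku_{t-k}+e_t,\qquad t\ge0, \tag{1}$$
where the $e_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. Put $w=z^{-1}$ and $G(w)=\sum g_kw^k$. The NMP zeros, including delays, are the zeros of $G$ in $\mathbb D$.

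Write $b_a(w)=(w-a)/(1-\bar aw)$, and let $\rho(a,w)=|b_a(w)|$ be the pseudo-hyperbolic distance. A *Blaschke product* is a finite, possibly empty, product $B=\prod b_{a_j}$, taken up to a unimodular constant. Its group delay is
$$|B'(w)|=\sum_j\frac{1-|a_j|^2}{|w-a_j|^2}\quad(w\in\mathbb T),\qquad \int|B'|=\deg B. \tag{2}$$

For $0<\gamma\le1$, let $\mathcal G(m,\tau,\gamma)$ be the class of real functions $G=BO$, with $O$ holomorphic, such that
$$\deg B\le m,\qquad \|B'\|_\infty\le\tau,\qquad \gamma\le|O|\le1\ \text{ in }\mathbb D .$$
For example, let $G$ be stable and rational with $\gamma\le|G|\le1$ on $\mathbb T$. If it has at most $m$ zeros in $\mathbb D$, all at distance at least $\delta$ from $\mathbb T$, then it belongs to the class with $\tau=2m/\delta$, whatever its order.

An *experiment* has a fixed finite length. It chooses each real input $u_t$ from $y_0,\dots,y_{t-1}$ and an independent random seed, and it returns a Blaschke product $\hat B$. It is *non-adaptive* if the input depends on the seed only. Its *energy* is at most $E$ if $\sum u_t^2\le E$ on every realization. The plant cannot be reset.

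Let $P_B$ be the orthogonal projection of $H^2$ onto $\mathcal H_B=H^2\ominus BH^2$, a space of dimension $\deg B$. We measure the error by the gap
$$d(B,\hat B)=\|P_B-P_{\hat B}\|.$$
An experiment is *$(\varepsilon,\alpha)$-accurate* if $\mathbb P\{d(B,\hat B)>\varepsilon\}\le\alpha$ for every plant in the class.

For $F\in H^\infty$, let $M_F$ be multiplication by $F$. Sarason's theorem [12] states that
$$\|F\|_B:=\|P_BM_F|_{\mathcal H_B}\|=\min_{Q\in H^\infty}\|F-BQ\|_\infty .$$
This seminorm is submultiplicative and equals $\|P_BM_F\|$. It is at least $|F(a)|$ at each zero $a$ of $B$, and $\|F\|_{b_a}=|F(a)|$.

For a Blaschke product $\Gamma$ we have $I-P_\Gamma=M_\Gamma M_\Gamma^*$, so $\|\Gamma\|_B=\|P_B(I-P_\Gamma)\|$. By the standard facts on two projections,
$$d(B,\Gamma)=\max\{\|\Gamma\|_B,\|B\|_\Gamma\}. \tag{3}$$
The two terms coincide when the degrees are equal, and $d(B,\Gamma)<1$ forces equal degrees. Inserting $P_B+(I-P_B)$ in $P_\Gamma M_W$ gives
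$$\|W\|_\Gamma\le\|W\|_B+\|B\|_\Gamma\qquad\text{if }\|W\|_\infty\le1. \tag{4}$$

**Remark 2.1.** By (3) and (4), $d(B,\hat B)$ is the maximum of $\big|\|W\|_B-\|W\|_{\hat B}\big|$ over $\|W\|_\infty\le1$. Moreover, $\|W\|_B=\min_Q\|W-GQ\|_\infty$ is the optimal value of the model matching problem behind weighted sensitivity minimization [18]. So the gap is exactly the worst error in the predicted performance limit.

**Remark 2.2.** The gap also locates individual zeros. Suppose that $B(a)=0$, put $\kappa=(1-|a|^2)|B'(a)|$, and let $d(B,\hat B)\le\varepsilon<\kappa^2/4$. Write $B-h=\hat BQ$ with $\|h\|_\infty\le\varepsilon$. By Rouché's theorem, $B-h$ has $\deg B$ zeros in $\mathbb D$, so they are those of $\hat B$. On the circle $\rho(a,w)=x:=2\varepsilon/\kappa$, the Schwarz–Pick lemma gives $|B|\ge x(\kappa-x)>\varepsilon$. Hence $\hat B$ has a zero $\hat a$ with $\rho(a,\hat a)<2\varepsilon/\kappa$.

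We say that a Blaschke product $\Theta$ *covers* $B$ if $\|\Theta\|_B\le1/4$. A long delay is always a cover. Indeed, by the Jackson–Favard theorem [19], a real periodic $C^1$ function $f$ is within $\pi\|f'\|_\infty/(2n+2)$ of a trigonometric polynomial of degree $n$. Applying this to the real and imaginary parts of $\bar B$ gives
$$\|w^n\|_B=\operatorname{dist}(w^n\bar B,H^\infty)\le\tfrac18\qquad\text{if }n\ge18\|B'\|_\infty. \tag{5}$$

All our estimators are built from the following operation.

**Probe.** Take a real Blaschke product $\Theta$ of degree $M\ge1$ and a number $\lambda>0$. Let $V$ be a real rational spectral factor with
$$V,\ 1/V\in H^\infty,\qquad |V|^2=\lambda|\Theta'|\ \text{ on }\mathbb T. \tag{6}$$
Apply the first $L$ coefficients of $V$ as input, and let $Z$ be the polynomial whose coefficients are the corresponding $L$ outputs. Return the Blaschke product $\hat B(\Theta,Z)$ formed by the zeros of $Z$ in $\{|\Theta|<1/2\}$.

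By (2), a probe has energy at most $\lambda M$. No model of $O$ is fitted.

## 3. Convergence analysis: the interpolation method

Identify real polynomials of degree less than $L$ with vectors in $\mathbb R^L$. A random vector $\zeta$ is *$s$-dominated* if $\mathbb E\Phi(\zeta)\le\mathbb E\Phi(s\chi)$ for all convex $\Phi\ge0$, where $\chi$ is standard Gaussian.

**Lemma 3.1.** *Let $G=BO\in\mathcal G(m,\tau,\gamma)$ and $0<\alpha<1$. Let $\Theta$ be a Blaschke product of degree $M\ge1$ with $\|w^n\|_\Theta\le1/4$. Suppose that $V,1/V\in H^\infty$ and $|V|^2\ge\lambda|\Theta'|$ on $\mathbb T$. Let*
$$Z=\Pi_L(GV)+\zeta+\eta,\qquad L\ge n\lceil4\log(2+\|V\|_2/s)\rceil,$$
*where $\zeta,\eta$ are random vectors in $\mathbb R^L$ and $\zeta$ is $s$-dominated. Put*
$$\Delta=Z/V-G,\qquad \delta=30s\sqrt{\log(2M/\alpha)/\lambda}.$$
*Outside an event of probability at most $\alpha$, the following hold whenever $\|\eta\|_2\le s$.*

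*(i) $\|\Delta\|_\Gamma\le\delta$ for every Blaschke product $\Gamma$ with $\|\Theta\|_\Gamma\le1/2$. In particular, $|\Delta|\le\delta$ on $\{|\Theta|\le1/2\}$.*

*(ii) If $\Theta$ covers $B$ and $\delta\le\gamma/8$, then $d(B,\hat B(\Theta,Z))\le\delta/\gamma$.*

**Proof.** There are four steps. Step 1 bounds the noise modulo each power of $\Theta$, and Step 2 makes such bounds uniform in $\Gamma$. Steps 3 and 4 prove (i) and (ii).

*Step 1:* Fix $k\ge1$. The Takenaka–Malmquist basis $\{f_j\}$ of $\mathcal H_{\Theta^k}$ is orthonormal, and the $|f_j|^2$ are the Poisson kernels in (2). Thus $\sum_j|f_j|^2=k|\Theta'|$ on $\mathbb T$. For every unit vector $x\in\mathcal H_{\Theta^k}$,
$$\sum_j\int\frac{|x|^2|f_j|^2}{|V|^2}\le\frac k\lambda. \tag{7}$$
Applying the Cauchy–Schwarz inequality to each $\langle Fx/V,f_j\rangle$ gives
$$\|F/V\|_{\Theta^k}\le\|F\|_2\sqrt{k/\lambda},\qquad F\in H^\infty. \tag{8}$$

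Let $T_t$ be the compression of $M_{w^t/V}$ to $\mathcal H_{\Theta^k}$. By Bessel's inequality in $t$, the left side of (7) bounds both
$$\sum_t\|T_tx\|^2=\sum_{j,t}|\langle w^tx/V,f_j\rangle|^2\quad\text{and}\quad\sum_t\|T_t^*x\|^2=\sum_{j,t}|\langle w^tf_j/V,x\rangle|^2 .$$
The Hermitian dilations $\mathcal T_t=\begin{pmatrix}0&T_t\\T_t^*&0\end{pmatrix}$ therefore satisfy $\|\sum\mathcal T_t^2\|\le k/\lambda$.

For Hermitian matrices of size $D$, the Gaussian series bound in [14, Section 4] is
$$\mathbb E\operatorname{tr}\exp\Big(\theta\sum\chi_t\mathcal T_t\Big)\le D\exp\Big(\tfrac12\theta^2\Big\|\sum\mathcal T_t^2\Big\|\Big).$$
The trace exponential is convex, so the bound holds with $\zeta/s$ in place of $\chi$. Here $D=2kM$, and Chernoff's argument gives
$$\mathbb P\{\|\zeta/V\|_{\Theta^k}>v\}\le2kM\exp\big(-\lambda v^2/(2ks^2)\big).$$
Put $\ell=\log(2M/\alpha)$. Since $\sum_k2kMe^{-3k\ell}\le\alpha$, with probability at least $1-\alpha$ we have
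$$\|\zeta/V\|_{\Theta^k}\le ks\sqrt{6\ell/\lambda}\qquad\text{for all }k\ge1. \tag{9}$$

*Step 2:* Suppose that $F\in H^\infty$ satisfies $\|F\|_{\Theta^k}\le kv$ for all $k\ge1$, and that $\|\Theta\|_\Gamma\le1/2$. We claim that $\|F\|_\Gamma\le6v$.

Set $h_0=0$, and choose $h_k\in F+\Theta^kH^\infty$ with $\|h_k\|_\infty\le kv$. Both $h_{k+1}-h_k$ and $F-h_k$ are divisible by $\Theta^k$, and this division preserves the supremum norm. Hence
$$\|h_{k+1}-h_k\|_\Gamma\le2^{-k}(2k+1)v,\qquad \|F-h_k\|_\Gamma\le2^{-k}(\|F\|_\infty+kv)\to0 .$$
The claim follows because $\sum_{k\ge0}2^{-k}(2k+1)=6$.

*Step 3:* Write $GV-\Pi_L(GV)=w^LH$, where $H\in H^\infty$ and $\|H\|_2\le\|V\|_2$. Then $\Delta=(\zeta+\eta-w^LH)/V$. By (4), $\|w^n\|_\Gamma\le3/4$, so the choice of $L$ gives $\|w^L\|_\Gamma\le s/\|V\|_2$. Now (8), (9) and Step 2 yield
$$\|\Delta\|_\Gamma\le6s\sqrt{6\ell/\lambda}+12s/\sqrt\lambda\le\delta .$$
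The pointwise bound is the case $\Gamma=b_a$.

*Step 4:* Let $\Omega=\{|\Theta|<1/2\}$, which is relatively compact in $\mathbb D$. It contains the zeros of $B$, since $|\Theta|\le1/4$ at those points. For $a\in\partial\Omega$, (4) with $W=\Theta$ and $\Gamma=b_a$ gives $|B(a)|\ge1/4$. Thus $|G|\ge\gamma/4>|\Delta|$ on $\partial\Omega$.

By Rouché's theorem, $G+\theta\Delta$ has $\deg B$ zeros in $\Omega$ for $0\le\theta\le1$, and they vary continuously with $\theta$. Let $B_\theta$ be their Blaschke product. Then $d(B,B_\theta)$ is continuous and vanishes at $\theta=0$.

If $d(B,B_\theta)\le1/4$, then $\|\Theta\|_{B_\theta}\le1/2$ by (4). Since $B_\theta$ divides $B+\theta\Delta/O$, part (i) and the equality of degrees give
$$d(B,B_\theta)=\|B\|_{B_\theta}=\theta\|\Delta/O\|_{B_\theta}\le\delta/\gamma\le1/8 .$$
So $d(B,B_\theta)$ takes no value in $(1/8,1/4]$. By continuity the last display holds at $\theta=1$, where $B_\theta=\hat B(\Theta,Z)$. □

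The upper bounds can now be stated.

**Theorem 3.1.** *Let $2\le m\le\tau$ and $0<\varepsilon,\alpha\le1/8$. On $\mathcal G(m,\tau,\gamma)$ there is an $(\varepsilon,\alpha)$-accurate experiment with energy at most $CE_{\rm a}$, and a non-adaptive one with energy at most $CE_{\rm n}$, where*
$$E_{\rm a}=\frac{\sigma^2}{\gamma^2}\Big(\tau+\frac m{\varepsilon^2}\Big)\log\frac m\alpha,\qquad E_{\rm n}=\frac{\sigma^2\tau}{\gamma^2}\Big(\log\tau+\frac1{\varepsilon^2}\log\frac m\alpha\Big). \tag{10}$$
*Their lengths are bounded by a polynomial in $\tau,1/\gamma,1/\varepsilon$ and $1/\alpha$.*

**Proof.** The argument has five steps. Step 1 locates the zeros roughly, Step 2 constructs a cover, and Step 3 refines it. In these steps we suppose that the plant is at rest before each probe, and Step 4 removes that assumption. Step 5 treats non-adaptive inputs.

By Lemma 3.1 with $s=\sigma$ and $\eta=0$, a probe of degree $M$ attains $\delta=\gamma\varepsilon'$ with failure probability $\alpha'$ at an energy of at most
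$$900\,\sigma^2(\gamma\varepsilon')^{-2}M\log(2M/\alpha'). \tag{11}$$

*Step 1:* This step is used only if $m^3\le\tau$. By (2), every zero of $B$ lies in the disc $(1+|a|)/(1-|a|)\le\tau$. Let $\mathcal A$ be a maximal subset of this disc with pairwise distances $\rho>1/2$. The cells $D_a=\{w:\rho(a,w)\le1/2\}$, $a\in\mathcal A$, contain all the zeros.

The $\rho$-discs of radius $1/4$ about the points of $\mathcal A$ are disjoint. By comparison of hyperbolic areas, a $\rho$-disc of radius $r$ contains at most $C/(1-r)$ points of $\mathcal A$. In particular, $|\mathcal A|\le C\tau$.

Call a cell *low* if $|B(w)|<1/2$ at one of its points. In that case $\rho(w,a')<2^{-1/m}$ for some zero $a'$ of $B$, so the centre $a$ satisfies $1-\rho(a,a')\ge c/m$. Hence there are at most $C_1m^2$ low cells, where $C_1\ge1$ is absolute.

Start with all the cells, and repeat the following round while the number $\nu_i$ of cells entering round $i=1,2,\dots$ exceeds $4C_1m^2$. Probe each cell with
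$$\Theta=b_ab_{\bar a},\qquad \varepsilon'=1/8,\qquad \alpha'=\alpha_i:=2^{-i}\alpha/(20m).$$
Give the cell the score $\min_{D_a}|Z/V|$, and retain the $\lceil\nu_i/2\rceil$ cells of lowest score.

Call a probe successful if $|\Delta|\le\gamma/8$ on its cell. By Lemma 3.1(i), this has probability at least $1-\alpha_i$. After a successful probe, a cell containing a zero scores at most $\gamma/8$, and a cell that is not low scores at least $3\gamma/8$.

For each zero, mark one cell containing it. By the union bound and Markov's inequality, with conditional probability at least $1-(m+4)\alpha_i$, the probes of all marked cells succeed and at most $\nu_i/4$ probes fail. Then at most $C_1m^2+\nu_i/4\le\nu_i/2$ cells score $\gamma/8$ or less, and the marked cells are retained. They therefore survive all rounds with probability at least $1-\alpha/6$.

Since $\nu_i\le C\tau(2/3)^i$, the energy used is at most
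$$C\sigma^2\gamma^{-2}\sum_i\nu_i\big(i+\log(m/\alpha)\big)\le C\sigma^2\gamma^{-2}\tau\log(m/\alpha).$$

*Step 2:* If $m^3>\tau$, take $\Theta=w^{\lceil18\tau\rceil}$, which covers $B$ by (5).

Otherwise, let $\Psi$ be the product of $b_ab_{\bar a}$ over the surviving cells, and take $\Theta=\Psi^{54m}$. If Step 1 succeeds, then $|\Psi(a_j)|\le1/2$ at all zeros $a_j$ of $B$, listed with multiplicity. So $\Gamma=\prod_jb_{\Psi(a_j)}$ has group delay at most $3m$. By (5), $w^{54m}=h+\Gamma Q$ with $\|h\|_\infty\le1/8$. Compose this identity with $\Psi$. Since $B$ divides $\Gamma\circ\Psi$, we obtain $\|\Theta\|_B\le1/8$.

In both cases $M=\deg\Theta\le C\min\{\tau,m^3\}$, and therefore $M\log(12M/\alpha)\le C\tau\log(m/\alpha)$.

*Step 3:* Probe with $\Theta$, $\varepsilon'=1/8$ and $\alpha'=\alpha/6$, and call the result $\tilde B$. On success, $d(B,\tilde B)\le1/8$, so $\tilde B$ covers $B$ and has the same degree. If $\deg\tilde B\notin\{1,\dots,m\}$, return $1$. Otherwise probe with $\tilde B$, $\varepsilon'=\varepsilon$ and $\alpha'=\alpha/6$, and return the result. By (11), the total energy is at most some $E\le CE_{\rm a}$. The total failure probability is at most $\alpha/2$.

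One value $n=\lceil C\tau^2\rceil$ serves in all these applications of Lemma 3.1. For $b_ab_{\bar a}$ and $\Theta$ this follows from (5), since their group delays are at most $C\tau^2$. For $\tilde B$ it follows, on success, from (4) and (5). Thus all probes can have one polynomially bounded length $L$.

*Step 4:* There are at most $J\le C\tau$ probes. Before each one, apply zero input for a random number of blocks of length $L$, uniform on $\{0,\dots,R-1\}$.

Since $\|G\|_\infty\le1$, the response to all earlier inputs has energy at most $E$. The $R$ possible measurement windows are disjoint, so the expected energy of this response in the chosen window is at most $E/R$.

Compare the laws of the waiting times and recorded outputs without and with resets. By the chain rule, their Kullback–Leibler divergence is at most $JE/(2\sigma^2R)$. For $R=\lceil JE/(\sigma\alpha)^2\rceil$, Pinsker's inequality bounds their total variation distance by $\alpha/2$. This proves the adaptive assertion.

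*Step 5:* Apply the single impulse $V=\sqrt E$ with $E=CE_{\rm n}$. Put $n=\lceil18\tau\rceil$, choose $L$ as in Lemma 3.1, and return $\hat B=\hat B(w^n,Z)$. The lemma with $\lambda=E/n$ gives $d(B,\hat B)\le1/8$ with probability at least $1-\alpha/2$. This suffices if $B$ is constant.

Otherwise apply the lemma to the same data with $\Theta=B$ and $\lambda=E/\tau$. It gives $d(B,\hat B(B,Z))\le\varepsilon$ with probability at least $1-\alpha/2$. When both events occur, the zeros of $\hat B$ lie in $\{|B|\le1/8\}$, so $\hat B$ divides $\hat B(B,Z)$. Both have degree $\deg B$, and hence they coincide. □

## 4. Lower bounds: the change-of-measure method

Neither bound in Theorem 3.1 can be improved by more than a constant factor.

**Theorem 4.1.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for $2\le m\le\tau$, $\tau\ge24$, $0<\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/8$. If an $(\varepsilon,\alpha)$-accurate experiment on $\mathcal G(m,\tau,\gamma)$, of any length, has energy at most $E$, then $E\ge cE_{\rm a}$. If it is non-adaptive, then $E\ge cE_{\rm n}$.*

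**Proof.** Steps 1 and 2 construct a separated family of plants. Step 3 proves the terms containing $\log(m/\alpha)$, and Step 4 proves the remaining term.

*Step 1:* Put $K=\lfloor\tau/6\rfloor\ge4$ and $k=\min\{\lfloor m/2\rfloor,\lfloor K/2\rfloor\}\ge m/24$. Define
$$c_0=\prod_{l\ge1}(1+16/l^2)^{-1},\qquad \varepsilon_0=c_0/7,\qquad h=7\varepsilon/c_0\le1,$$
and let $r=1-1/K$ and $r'=1-(1+h)/K$.

The points $x_j=e^{i\pi(j-1/2)/K}$, $1\le j\le K$, and their conjugates form a set $\mathcal X$ of $2K$ equally spaced points. Write
$$\varphi_v(w)=\frac{v-w}{1-vw},\qquad F_{j,v}(w)=\varphi_v(\bar x_jw)\,\varphi_v(x_jw).$$
Consider the plants
$$G=\gamma\prod_{j\in S}F_{j,v_j},\qquad S\subset\{1,\dots,K\},\quad |S|\le k,\quad v_j\in\{r,r'\}. \tag{12}$$
For $v\in\{r,r'\}$ and $w\in\mathbb T$, the Fourier series of the Poisson kernel gives
$$\sum_{x\in\mathcal X}\frac{1-v^2}{|1-vxw|^2}\le2K\,\frac{1+v^{2K}}{1-v^{2K}}\le3K. \tag{13}$$
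So the group delays are at most $6K\le\tau$, and the plants (12) belong to the class.

Two possible zeros $a,b$ on rays $l$ steps apart, $1\le l\le K$, satisfy $|a-b|\ge l/K$. Hence
$$\rho(a,b)^{-2}=1+\frac{(1-|a|^2)(1-|b|^2)}{|a-b|^2}\le1+\frac{16}{l^2}.$$
On a common ray the distance is $\rho(r,r')\ge h/3$. Of two distinct Blaschke products in (12), one has a zero that the other lacks. At that point the other has modulus at least $c_0h/3>2\varepsilon$, so their gap exceeds $2\varepsilon$. Rounding $\hat B$ to the nearest member therefore identifies each plant (12) with probability at least $1-\alpha$.

*Step 2:* We have
$$1-\varphi_r(w)=\frac{(1-r)(1+w)}{1-rw},\qquad \varphi_r(w)-\varphi_{r'}(w)=\frac{(r-r')(1-w^2)}{(1-rw)(1-r'w)}.$$
On $\mathbb T$, $|1-w^2|\le4|1-r'w|$, and (13) gives $\sum_{x\in\mathcal X}|1-rxw|^{-2}\le3K^2$. It follows that
$$\sum_j|1-F_{j,r}|^2\le24,\qquad \sum_j|F_{j,r}-F_{j,r'}|^2\le96h^2\qquad\text{on }\mathbb T. \tag{14}$$
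With $U=\sum u_tw^t$, the chain rule and Parseval's identity give, for every experiment,
$$\mathrm{KL}(\mathbb P_G\|\mathbb P_{\tilde G})\le\frac1{2\sigma^2}\,\mathbb E_G\int|G-\tilde G|^2|U|^2. \tag{15}$$

*Step 3:* Draw $S$ uniformly among the sets of size $k$, and draw $j$ uniformly from $S$. Form a pair of plants in one of two ways.

(a) Let $\tilde G$ have support $S$ and all radii equal to $r$. Obtain $G$ by deleting factor $j$.

(b) Let $\tilde G$ have support $S$ and independent radii uniform on $\{r,r'\}$. Obtain $G$ by switching radius $j$.

Given $\tilde G$, the $k$ possible plants $G$ are distinct and differ from $\tilde G$. So the average of $\mathbb P_{\tilde G}\{\text{the answer is }G\}$ is at most $\alpha/k$. Every event $A$ satisfies $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log(1/\mathbb Q(A))-\log2$. By Jensen's inequality, the average divergence in (15) is thus at least
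$$\tfrac78\log(k/\alpha)-\log2\ge\tfrac12\log(k/\alpha)\ge\tfrac16\log(m/\alpha). \tag{16}$$

Now condition on $G$. In (a), the index $j$ is uniform on the $K-k+1\ge K/2$ unused indices. In (b), it is uniform on $S$. By (14) and (15), the average divergences are at most
$$\frac{24\gamma^2E}{\sigma^2K}\quad\text{in (a)},\qquad \frac{48h^2\gamma^2E}{\sigma^2k}\quad\text{in (b)}.$$
Comparison with (16) proves $E\ge cE_{\rm a}$.

For a non-adaptive experiment, $U$ is independent of $(G,j)$, and $j$ is uniform on all $K$ indices. The bound for (b) then holds with $K$ in place of $k$, so that
$$E\ge c\sigma^2\gamma^{-2}\tau\varepsilon^{-2}\log(m/\alpha). \tag{17}$$

*Step 4:* Fix the seed of a non-adaptive experiment. By (14) and (15), at least half of the plants $\gamma F_{j,r}$ have divergence at most $D=24\gamma^2E/(\sigma^2K)$ from the constant plant $\gamma$. Apply Fano's inequality to these plants, and average over $j$ and the seed. This gives
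$$\frac78\le\frac12+\frac{D+\log2}{\log(K/2)}.$$
Hence $E\ge c\sigma^2\gamma^{-2}\tau\log\tau$ when $K$ exceeds an absolute constant. For smaller $K$ this bound follows from (17). □

## 5. Application: inputs of bounded amplitude

The experiment of Theorem 3.1 may use large pulses and long pauses. Both can be avoided at a logarithmic cost, and neither $m$ nor $\tau$ needs to be known. Put $\bar\sigma=\max\{\sigma,1\}$.

**Theorem 5.1.** *For each $N\ge3$ there is an experiment of length $N$ with $|u_t|\le1$ that depends only on $N,\bar\sigma,\gamma$, redesigns its input once, and has the following property. If $G\in\mathcal G(m,\tau,\gamma)$, $\tau\ge1$ and $N\ge C\bar\sigma^2\gamma^{-2}\tau\log^4N$, then with probability at least $1-C/N$,*
$$d(B,\hat B)\le C\,\frac{\bar\sigma}{\gamma}\sqrt{\frac mN}\,\log^2N .$$

**Proof.** Each probe is spread over time by a random all-pass filter. Step 1 constructs the filter, and Step 2 defines the experiment. Step 3 shows that the remaining response to the first probe acts like noise during the second. Step 4 applies Lemma 3.1. We may assume that $N$ is large.

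*Step 1:* Set
$$p=\Big\lfloor\frac N{100\log N}\Big\rfloor,\quad q=\lceil9p\log N\rceil,\quad L=\lfloor N/4\rfloor,\quad \beta^2=\frac{4\log N}p,\quad E_0=\frac p{100\log^2N}.$$
Then $2q+L\le\lfloor N/2\rfloor$ and $E_0\ge cN/\log^3N$. For a standard Gaussian $\xi\in\mathbb R^p$, define
$$A(w)=\exp\Big(\frac\beta2\sum_{k=1}^p\xi_k(w^k-w^{-k})\Big)=\sum_{t\in\mathbb Z}A_tw^t,\qquad \tilde A=\sum_{|t|\le q}A_tw^t .$$
The coefficients are real, and $A(e^{i\omega})=e^{iX(\omega)}$ with $X(\omega)=\beta\sum\xi_k\sin k\omega$. In particular, $\xi\mapsto A$ is $\beta$-Lipschitz into $L^2$.

If $|\sin\omega|\ge2/p$, then $\sum_k\sin^2k\omega\ge p/4$, and so $\operatorname{Var}X(\omega)\ge\log N$. The other frequencies have measure at most $2/p$. Thus
$$\|\mathbb EA\|_2^2=\int e^{-\operatorname{Var}X}\le3/p. \tag{18}$$

On the circles $|w|=e^{\pm1/p}$, $\log|A|$ is centred Gaussian with variance at most $\beta^2p\sinh^21\le6\log N$. Cauchy's formula gives $\mathbb E|A_t|\le N^3e^{-|t|/p}$, and hence
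$$\mathbb E\|A-\tilde A\|_\infty\le2N^{-5}. \tag{19}$$

*Step 2:* There are two stages, starting at times $0$ and $t_2=\lfloor N/2\rfloor$. The first uses $\Theta=w^n$, where
$$n=\big\lfloor c_1\gamma^2E_0/(\bar\sigma^2\log N)\big\rfloor$$
and $c_1$ is a small absolute constant. The second uses the result of the first as its $\Theta$. If that result is constant, it is returned at once.

In each stage, take $V$ from (6) with $\lambda=E_0/\deg\Theta$, so that $\|V\|_2^2=E_0$. Draw a fresh $\xi$, and apply the coefficients of $w^q\tilde A\,\Pi_LV$ as input. If $Y$ is the output polynomial of the stage, put
$$Z=\Pi_L\big(w^{-q}\,\overline{\tilde A}\,Y\big),$$
with conjugation taken on $\mathbb T$. This involves only the first $2q+L$ outputs of the stage. The result of the stage is $\hat B(\Theta,Z)$.

Each coefficient of $A\,\Pi_LV$ is a $\beta\sqrt{E_0}$-Lipschitz function of $\xi$. By (18), its mean has modulus at most $\sqrt{3E_0/p}$. By Gaussian concentration, outside an event of probability $2N^{-2}$ its modulus is at most
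$$\sqrt{E_0/p}\,(\sqrt3+4\log N)\le0.6 .$$
Together with (19), this shows that all inputs lie in $[-1,1]$ with probability at least $1-C/N$. If a planned input does not, we apply zero from then on and return $1$. It suffices to analyse the experiment without this safeguard.

*Step 3:* Condition on the history before a stage. If $e$ is the noise polynomial of the stage, then
$$Z=\Pi_L\big(|\tilde A|^2G\,\Pi_LV\big)+\Pi_L\big(\overline{\tilde A}R\big)+\Pi_L\big(w^{-q}\overline{\tilde A}e\big). \tag{20}$$
In the first stage $R=0$. In the second, $R=w^{-q-t_2}GU_1$, where $U_1$ is the first input polynomial. The first $V$ is constant. By (19), we may therefore assume that $\|R\|_\infty\le2\sqrt{E_0}$, at a cost of $C/N$ in probability.

Extend $e$ to a two-sided white sequence with independent auxiliary variables, which does not change (20). Then replace $\tilde A$ by $A$. By (19) and Markov's inequality, this changes $Z$ by at most $\bar\sigma$ in norm, with probability at least $1-C/N$.

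The first term of (20) becomes $\Pi_L(GV)$. The shifts of $A$ are orthonormal, so the third becomes an $N(0,\sigma^2I)$ vector $\zeta_0$ independent of $\xi$. The second becomes $F(\xi)=\Pi_L(\bar AR)$. The map $F$ is smooth with Lipschitz constant at most $2\beta\sqrt{E_0}\le1$, and $\|\mathbb EF\|_2\le1$ by (18).

The Maurey–Pisier inequality [17, Theorem 2.2] states that, for such a map and for convex $\Phi$,
$$\mathbb E\Phi\big(F(\xi)-\mathbb EF\big)\le\mathbb E\Phi\big(\tfrac\pi2F'(\xi)\xi'\big),$$
where $\xi'$ is an independent copy of $\xi$. Apply it to $\Phi(\zeta_0+\cdot)$ with $\zeta_0$ fixed. Given $\xi$, the vector $\zeta_0+\frac\pi2F'(\xi)\xi'$ is centred Gaussian with covariance at most $4\bar\sigma^2I$. It is therefore $2\bar\sigma$-dominated by Jensen's inequality, and so is $\zeta=\zeta_0+F-\mathbb EF$.

Thus $Z=\Pi_L(GV)+\zeta+\eta$, where $\eta$ is the sum of $\mathbb EF$ and the replacement error. We have $\|\eta\|_2\le2\bar\sigma$ with probability at least $1-C/N$.

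*Step 4:* Apply Lemma 3.1 with $s=2\bar\sigma$ and $\alpha=1/N$. Its condition on $L$ holds because $n\le N/\log^4N$. For $M=\deg\Theta\le n$,
$$\delta/\gamma\le60(\bar\sigma/\gamma)\sqrt{3M\log N/E_0}, \tag{21}$$
which is at most $1/8$ if $c_1$ is small.

The hypothesis on $N$ gives $n\ge18\tau$, so $w^n$ covers $B$. Outside an event of probability $C/N$, the first stage therefore returns $\tilde B$ with $d(B,\tilde B)\le1/8$. Then $\tilde B$ covers $B$, $\|w^n\|_{\tilde B}\le1/4$, and $\deg\tilde B=\deg B\le\min\{m,n\}$. If $B$ is constant, the answer is exact. Otherwise the lemma applies to the second stage, and (21) with $M\le m$ proves the assertion. □

**Remark 5.1.** An input bounded by one has energy at most $N$. So for $\sigma\ge1$, fixed $\alpha$ and parameters as in Theorem 4.1, the minimax number of samples is $\sigma^2\gamma^{-2}(\tau+m/\varepsilon^2)$, up to the fourth power of the logarithm of this quantity.

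**Remark 5.2.** Consistency requires no prior bounds. Divide the outputs by $\log N$, and run the experiment with $\bar\sigma=1$ and $\gamma=\log^{-2}N$. For any fixed $\sigma$ and any stable rational plant without zeros on $\mathbb T$, the hypotheses of Theorem 5.1 hold for large $N$. The gap error is then $O(N^{-1/2}\log^4N)$ with probability $1-O(1/N)$.

## 6. Conclusion

For stable scalar plants with white Gaussian output noise and gain bounded away from zero, we have determined the minimax energy needed to estimate the all-pass factor, with and without adaptation, up to absolute constants in the range of Theorem 4.1. It depends on the number of NMP zeros and on their group delay, and not on the order of the plant. Unlike the recursions in [1,2], the estimators here process blocks of data. Fixed-memory implementations, multivariable plants and the logarithmic factors under an amplitude bound are left open.
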